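\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{The Largest Eigenvalue of F Type Matrices\\ with Dependent Gaussian Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ ($p\times n$) and $Y$ ($p\times m$) be real standard Gaussian matrices which are jointly Gaussian but otherwise arbitrarily dependent. Let $\lambda_1$ be the largest root of $\det(\lambda YY^T-XX^T)=0$. The dimensions grow proportionally, with $\lim p/m\ne1$ and $\lim p/(m+n)<1$. We find the largest first order limit that $\lambda_1$ can have. It equals the limit for independent samples if and only if, in the limit, $n\le m$ or $p\le4mn/(m+n)$. Beyond this threshold, explicit couplings make the Tracy-Widom test of equal covariances reject a true hypothesis with probability tending to one. For paired samples with $m=n$, $\lim p/n<1$ and an arbitrary cross-covariance matrix $R$, we also find the distribution of $\lambda_1$ on the Tracy-Widom scale. The usual Tracy-Widom limit holds if and only if $\tr R=o(p^{2/3})$, and the test is asymptotically conservative uniformly in $R$.

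{\small\bf KEY WORDS}: Tracy-Widom distribution, largest eigenvalue, F matrix, paired samples, Gaussian coupling.
\end{abstract}

\section{Introduction}

Two high-dimensional samples are often dependent. The same subjects may be measured before and after a treatment, or two data sets may share records. A standard way to compare their covariance matrices is through the largest root $\lambda_1$ of
\begin{equation}\label{pencil}
\det(\lambda YY^T-XX^T)=0,
\end{equation}
where $X$ and $Y$ are the $p\times n$ and $p\times m$ data matrices. For $p=1$ the effect of pairing on this variance ratio goes back to Morgan \cite{M} and Pitman \cite{P}.

For independent samples, Wachter \cite{W} found the limiting distribution of the roots. Johnstone \cite{J} proved that $\lambda_1$ obeys the Tracy-Widom law \cite{TW} for Gaussian data with $p$ even and $\lim p/m<1$. Han, Pan and Zhang \cite{HPZ} removed the parity and normality assumptions and reached the range $m<p<m+n$, where $YY^T$ is singular; see also \cite{HPY}. Condition 2 of \cite{HPZ} requires $X$ and $Y$ to be independent.

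In this paper we ask how far that condition can be relaxed for Gaussian data. We first maximize the limit of $\lambda_1$ over all jointly Gaussian couplings of $X$ and $Y$. Independence is a maximizer whenever $\lim p/m<1$. In the singular range it remains one exactly when $n\le m$ or $p\le4mn/(m+n)$. Past this point we compute the maximum and construct couplings which attain it. We then consider paired samples with $m=n$ and $\lim p/n<1$. There we replace independence by a necessary and sufficient condition, namely that the cross-covariance matrix has trace $o(p^{2/3})$. This condition even allows $Y$ to be a function of $X$.

Some couplings reduce to known models. If the rows of $(X,Y)$ are i.i.d., the matrix in \eqref{pencil} is of the type treated by Fan and Johnstone \cite{FJ}. If $Y=RX$ with $R$ orthogonal and $R^2=I$ or $R^2=-I$, the roots are functions of canonical correlations \cite{J} or of impropriety coefficients \cite{CLM}. The recent Tracy-Widom theorems in \cite{CL,MYZ} allow dependence within an observation, but concern sums of independent positive rank one matrices. A paired sample gives indefinite summands of rank two, and a general coupling gives no independent summands. We know of no earlier edge result for \eqref{pencil} with a general coupling or a general $R$.

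We outline the proofs. By a theorem of Bandeira, Boedihardjo and van Handel \cite{BBH}, first order bounds can be proved in a free model. As in Lehner \cite{L}, we realize that model on Fock space. Each test vector there sees the coupling only through one $n\times m$ contraction, so the optimization becomes a scalar problem. For the fluctuations we replace one pair of columns at a time, in the manner of Pillai and Yin \cite{PY}. Following Tao and Vu \cite{TV}, we put the a priori estimates into the test function. Here even the second moments fail to match. A congruence removes the leading discrepancy, the opposite signs in \eqref{pencil} make the most dangerous remaining term negative, and slowly widening cutoffs absorb the others.

Section 2 states the results and Section 3 applies them to testing. Section 4 treats invertible $YY^T$. Section 5 solves the scalar problem, and Section 6 uses it for singular $YY^T$. Section 7 treats paired samples.

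\section{The main results}

\begin{cond}\label{c1}
Each of $X$ and $Y$ has i.i.d.\ real $N(0,1)$ entries, and the entries of the two matrices are jointly Gaussian. The joint law may depend on $p$ in any way.
\end{cond}

\begin{cond}\label{c2}
With $N=m+n$, we have $p/m\to d_1\in(0,\infty)\setminus\{1\}$, $p/n\to d_2\in(0,\infty)$ and $\lim p/N<1$.
\end{cond}

Put $Z=(X,Y)$. If $Z$ has rank less than $p$, we restrict \eqref{pencil} to the column space of $Z$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the Schatten norms. Define $\alpha,\beta\in(0,\pi/2)$ by $\sin^2\alpha=p/N$ and $\sin^2\beta=n/N$, and set
\[
\mu_p=\mu(p,m,n)=\tan^2(\alpha+\beta),\qquad
\sigma_p^3=\frac{16\mu_p^3}{N^2\sin2\alpha\,\sin2\beta\,\sin^2(2\alpha+2\beta)}.
\]
Let $F_1$ be the type one Tracy-Widom distribution. Under Conditions \ref{c1} and \ref{c2}, Theorem 2.1 of \cite{HPZ} gives
\begin{equation}\label{tw}
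(\lambda_1-\mu_p)/\sigma_p\Rightarrow F_1\qquad\text{if $X$ and $Y$ are independent.}
\end{equation}
For positive reals with $p\ne m$ and $p<N$, define
\begin{equation}\label{Lam}
\Lambda(p,m,n)=\begin{cases}
\mu(p,m,n)&\text{(a) if $n\le m$ or $pN\le4mn$},\\[2pt]
\dfrac{2n-p}{p-2m}&\text{(b) if (a) fails and $p(n+3m-p)<4mn$},\\[8pt]
1+\mu(p,m,n-m)&\text{(c) otherwise}.
\end{cases}
\end{equation}
Let $\mu_\infty$ and $\Lambda_\infty$ be the values of $\mu$ and $\Lambda$ at the limiting triple $(1,1/d_1,1/d_2)$. When $d_1<1$ this triple is in case (a).

\begin{thm}\label{t1}
Assume Conditions \ref{c1} and \ref{c2}.
\begin{itemize}
\item[(i)] Let $d_1<1$ and $K_0=p^{-1}\E X^TY$. There are $c,C>0$, depending only on $d_1,d_2$, such that with probability tending to one
\[
\lambda_1\le\mu_p-c\,p^{-1}\|K_0\|_2^2+Cp^{-1/4}\log p.
\]
\item[(ii)] Let $d_1>1$. Then $\Pp(\lambda_1\le\Lambda_\infty+\varepsilon)\to1$ for every $\varepsilon>0$, and there are couplings for which $\lambda_1\to\Lambda_\infty$ in probability. If the limiting triple is in case (b) or (c), then $\Lambda_\infty>\mu_\infty$.
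\end{itemize}
\end{thm}

\begin{rmk}
Let $X_1$ consist of the first $m$ columns of $X$, and let $Y_0$ be an independent standard Gaussian matrix. In cases (b) and (c) the maximum is attained by
\begin{equation}\label{ext}
Y=rX_1+\sqrt{1-r^2}\,Y_0,\qquad r^2=\frac{(n-m)(pN-4mn)}{(p-2m)^2(2n-p)}\ \text{ in (b)},\qquad r=1\ \text{ in (c)}.
\end{equation}
\end{rmk}

The second theorem concerns paired samples.

\begin{cond}\label{c3}
We have $m=n$, and the pairs of columns $(x_j,y_j)$, $1\le j\le n$, are i.i.d.\ with $\E x_jy_j^T=R$.
\end{cond}

Any real $p\times p$ matrix $R$ with $\|R\|\le1$ is allowed. Put $R_s=(R+R^T)/2$ and
\[
r_p=\frac{\tr R}{p+(1-p/n)\tr R_s^2},\qquad \Delta_p=\frac{\mu_p}{\sigma_p}\,r_p^2\sin2\alpha.
\]

\begin{thm}\label{t2}
Assume Conditions \ref{c1}--\ref{c3} and $d_1<1$. For every fixed $s\in\mathbb R$,
\begin{equation}\label{main}
\sup_{\|R\|\le1}\Big|\Pp\Big(\frac{\lambda_1-\mu_p}{\sigma_p}\le s\Big)-F_1(s+\Delta_p)\Big|\to0.
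\end{equation}
In particular, $(\lambda_1-\mu_p)/\sigma_p\Rightarrow F_1$ if and only if $\tr R=o(p^{2/3})$.
\end{thm}

\begin{rmk}
Theorem \ref{t1} is a first order statement. We do not prove an analogue of \eqref{main} for general couplings or for $d_1>1$.
\end{rmk}

\section{Application and examples}

\subsection{Equality of two covariance matrices}

Suppose we observe $\Sigma_1^{1/2}X$ and $\Sigma_2^{1/2}Y$ with $\Sigma_1,\Sigma_2$ invertible. The test of \cite{HPZ} rejects $H_0:\Sigma_1=\Sigma_2$ when the largest root exceeds $\mu_p+s\sigma_p$, and has nominal level $1-F_1(s)$. Under $H_0$ the roots are those of \eqref{pencil}.

Under the assumptions of Theorem \ref{t2} the size is $1-F_1(s+\Delta_p)+o(1)$. Since $\Delta_p\ge0$, the test is asymptotically valid without any knowledge of $R$. In cases (b) and (c), by contrast, its size tends to one under \eqref{ext}.

\subsection{Examples}

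For $p:m:n=4:1:4$ the limit under independence is $16/9$. The maximal limit is $2$, attained at $r^2=3/4$.

One shared observation can be enough to break the test. Let $d_1>1$ and $x_1=y_1$, with no other dependence. Then $\lambda YY^T-XX^T$ has at most $m-1$ positive eigenvalues at $\lambda=1$, and $m$ for large $\lambda$. Hence $\lambda_1\ge1$, whereas $\mu_p=9/16$ for $p:m:n=9:1:9$.

Joint normality cannot be weakened to marginal normality. For $d_1<1$, give $XX^T$ and $YY^T$ a common Haar eigenbasis, with their eigenvalues in opposite orders. Both marginal laws can be kept standard, while $\lambda_1=(\sqrt n+\sqrt p)^2/(\sqrt m-\sqrt p)^2+o_P(1)$, whose limit exceeds $\mu_\infty$.

\section{Proof of Part (i) of Theorem \ref{t1}}

We begin with notation used in all the proofs. Put $\av M=p^{-1}\tr M$ and
\[
T_\lambda=\diag(-I_n,\lambda I_m),\qquad H_\lambda=p^{-1}ZT_\lambda Z^T,\qquad
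\Gamma_K=\begin{pmatrix}I_n&K\\K^T&I_m\end{pmatrix}\quad(\|K\|\le1).
\]
If $d_1<1$, then $cI\preceq YY^T/p\preceq CI$ with probability tending to one. On that event $\lambda_{\min}(H_{\lambda_1})=0$, so
\begin{equation}\label{comp}
c\le\lambda_{\min}(H_\lambda)/(\lambda-\lambda_1)\le C\qquad(\lambda\ne\lambda_1).
\end{equation}

Let $\hat T=\Gamma_K^{1/2}T_\lambda\Gamma_K^{1/2}$ with $\lambda>0$. Each of the $\min(m,n)$ singular values $r$ of $K$ gives two eigenvalues of $\hat T$, the roots of $t^2-(\lambda-1)t-\lambda(1-r^2)$. One lies in $[-1,0]$ and the other in $[(\lambda-1)_+,\lambda]$. The remaining eigenvalues equal $-1$ if $n>m$ and $\lambda$ if $m>n$. Summing over all eigenvalues, define
\[
\Phi_K(\lambda,g)=\sum_t\frac{gt}{1+gt}.
\]
The contribution of a singular value $r$ is
\begin{equation}\label{phi}
\phi(\lambda,g,r)=2-\frac{2+(\lambda-1)g}{D},\qquad D=(1-g)(1+\lambda g)+\lambda g^2r^2.
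\end{equation}
The corresponding block of $(T_\lambda^{-1}+g\Gamma_K)^{-1}$ is
\begin{equation}\label{block}
\frac1D\begin{pmatrix}-(1+\lambda g)&\lambda gr\\ \lambda gr&\lambda(1-g)\end{pmatrix}.
\end{equation}
With $\theta=\alpha+\beta$ and $g_p=\tan\alpha/\tan\theta$, we have
\begin{equation}\label{trig}
1-g_p=\frac{\sin\beta}{\cos\alpha\sin\theta},\quad
1+\mu_pg_p=\frac{\cos\beta}{\cos\alpha\cos\theta},\quad
2+(\mu_p-1)g_p=\frac{\sin(\alpha+2\beta)}{\cos\alpha\sin\theta\cos\theta}.
\end{equation}
Since $\Phi_0=N-n/(1-g)-m/(1+\lambda g)$, it follows that
\begin{equation}\label{null}
\Phi_0(\mu_p,g_p)=p,\qquad\partial_g\Phi_0(\mu_p,g_p)=0.
\end{equation}
If $p<m$, then $\theta<\pi/2$ and $0<g_p<1$. If $p>m$, then $\theta>\pi/2$ and $g_p<0$.

\subsection{Two key lemmas}

Write $Z=\sum_i\xi_iZ_i$ with deterministic $Z_i$ and independent standard normal $\xi_i$. The free model is $Z_f=\sum_iZ_i\otimes(l_i+l_i^*)$. Here the $l_i$ are creation operators on the full Fock space $\mathcal H$, so that $l_i^*l_j=\delta_{ij}$. Matrices act on the first tensor factor. The Gram matrix of $u=(u_1,\dots,u_p)\in\mathcal H^p$ means $(\operatorname{Re}\langle u_i,u_j\rangle)_{ij}$.

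\begin{lem}\label{fock}
Let $u$ have Gram matrix $W$, and let $W'\succ0$ be real. Put $\Gamma(W)=\E Z^TWZ$. Then
\[
Z_f^*u=a+\Gamma(W')^{1/2}b,
\]
where $a$ has Gram matrix $\Gamma(W)$ and $|b|^2\le\tr W'^{-1}W$. The same holds with $Z^T$ in place of $Z$.
\end{lem}

\begin{proof}
The vector $a=\sum_i(Z_i^T\otimes l_i)u$ has Gram matrix $\sum_iZ_i^TWZ_i=\Gamma(W)$. The operator $L=\sum_iW'^{1/2}Z_i\otimes l_i$ satisfies $L^*L=\Gamma(W')$. Hence $L=U\Gamma(W')^{1/2}$ with $\|U\|\le1$. Since $Z_f^*u-a=L^*W'^{-1/2}u$, we can take $b=U^*W'^{-1/2}u$.
\end{proof}

\begin{lem}\label{transfer}
Let $M,T$ be deterministic symmetric matrices with $\|M\|,\|T\|,\|T^{-1}\|$ bounded, and put $\eta_p=p^{-1/4}\log p$. If $M+p^{-1}Z_fTZ_f^*\succeq\eta_p$, then $M+p^{-1}ZTZ^T\succ0$ with probability tending to one. The same holds with $Z^T$ in place of $Z$.
\end{lem}

\begin{proof}
We use Theorem 2.10 of \cite{BBH}. Let $\mathcal L$ be a $d\times d$ self-adjoint matrix with jointly Gaussian entries. Let $\varsigma^2=\|\E(\mathcal L-\E\mathcal L)^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $\mathcal L$ is within $C\{(v\varsigma)^{1/2}(\log d)^{3/4}+vt\}$ of the spectrum of its free model.

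Apply this to
\[
\mathcal L(x)=\begin{pmatrix}M+xI&Z/\sqrt p\\Z^T/\sqrt p&-T^{-1}\end{pmatrix},\qquad0\le x\le C'.
\]
The covariance matrix of the entries of $Z$ has norm at most $2$, so $v\le2p^{-1/2}$. Also $\varsigma\le C$ and $\|Z_f\|\le C\sqrt p$. By the Schur complement formula, the free model of $\mathcal L(x)$ has an inverse of norm at most $C/\eta_p$. Take $t=\log p$ and a grid of mesh $1/p$ in $x$. With probability tending to one, all $\mathcal L(x)$ are then invertible, so $M+p^{-1}ZTZ^T$ has no eigenvalue in $[-C',0]$. For large $C'$ its norm is below $C'$ with probability tending to one.
\end{proof}

\subsection{Proof of Part (i)}

Take $\lambda=\mu_p$ and $g=g_p$. Let $u$ be a unit vector with Gram matrix $W$. For a small constant $h>0$ put
\[
W'=(1-h)W+hI/p,\qquad d=\|W-I/p\|_1,\qquad K(W)=\E X^TWY,\qquad K'=K(W').
\]
We have $\Gamma(W)=\Gamma_{K(W)}$ and $\Gamma(W')=\Gamma_{K'}$. Since $\|K(ee^T)\|\le1$ for unit vectors $e$,
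\begin{equation}\label{Klip}
\|K(W)-K_0\|_2\le\sqrt N\,d.
\end{equation}
Let $\Theta=(T_\lambda^{-1}+g\Gamma_{K'})^{-1}$. The eigenvalues of $\hat T$ exceed $-1/g$, so completing the square in $b$ gives
\[
\langle a+\Gamma_{K'}^{1/2}b,\,T_\lambda(a+\Gamma_{K'}^{1/2}b)\rangle+|b|^2/g\ \ge\ \langle a,\Theta a\rangle.
\]
By Lemma \ref{fock},
\begin{equation}\label{low}
g\langle u,Z_fT_\lambda Z_f^*u\rangle\ge g\tr\Gamma(W)\Theta-\tr W'^{-1}W.
\end{equation}

By \eqref{phi} and \eqref{null}, $g\tr\Gamma_{K'}\Theta=\Phi_{K'}(\lambda,g)\ge p+c\|K'\|_2^2$. By \eqref{block} and \eqref{Klip}, replacing $\Gamma_{K'}$ by $\Gamma(W)$ in this trace costs at most $Ch\sqrt p\,d\,\|K'\|_2$. Next, sum the identity
\[
\frac{x}{(1-h)x+h}=1+h(x-1)-\frac{h(1-h)(x-1)^2}{(1-h)x+h}
\]
over the eigenvalues $x$ of $pW$. The Cauchy-Schwarz inequality gives $\tr W'^{-1}W\le p-h(1-h)pd^2$.

For small $h$ the right side of \eqref{low} is therefore at least $c'(\|K'\|_2^2+pd^2)$. With \eqref{Klip} this proves $Z_fT_\lambda Z_f^*\succeq c\|K_0\|_2^2$. Lemma \ref{transfer} now gives $\lambda_{\min}(H_{\mu_p})>c\|K_0\|_2^2/p-\eta_p$ with probability tending to one, and \eqref{comp} finishes the proof. \qed

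\section{The scalar problem behind (\ref{Lam})}

Write $\Phi_r$ for $\Phi_K$ when all singular values of $K$ equal $r$. This expression makes sense for real $m,n$. Every $\Phi_K$ is an average of such functions.

\begin{lem}\label{scalar}
Let $m<p<N$ and $\Lambda=\Lambda(p,m,n)$. Then $\Lambda>1$, and there is $g<-1/(\Lambda-1)$ with $\Phi_r(\Lambda,g)\le p$ for all $r\in[0,1]$. In cases (b) and (c), $\Lambda>\mu_p$. In case (b), the number $r$ in \eqref{ext} lies in $(0,1)$, and at this $r$ and $g$ we have $\Phi_r=p$, $\partial_g\Phi_r=0$ and $\partial_g^2\Phi_r>0$.
\end{lem}

\begin{proof}
If $\lambda>1$ and $g<-1/(\lambda-1)$, then $D<0$ for all $r\in[0,1]$. By \eqref{phi}, the derivative of $\Phi_r$ in $r^2$ has the sign of $2+(\lambda-1)g$. We also use the variable $y=-1/g$, in which $\Phi_r=\sum_tt/(t-y)$ has positive second derivative.

Case (a) is equivalent to $\alpha+2\beta\le\pi$. Take $g=g_p$. By \eqref{trig}, $2+(\mu_p-1)g\le0$. Hence $\mu_p>1$, $g<-1/(\mu_p-1)$ and $\Phi_r\le\Phi_0=p$.

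In the other cases $n>m$ and $p>2m$. We use the identity
\begin{equation}\label{id}
4mn-p(n+3m-p)=2m(n-m)-(N-p)(p-2m).
\end{equation}

In case (b), $\Lambda>1$ because $p<N$. Take $y=(\Lambda-1)/2$. Then $\phi=2$ for every $r$, and $\Phi_r=2m+2(n-m)/(1+\Lambda)=p$. At this point
\[
\partial_y\Phi_r=\frac{2my}{(1+y)^2-\Lambda r^2}-\frac{n-m}{(1+y)^2},
\]
which vanishes at the value of $r^2$ in \eqref{ext}. That value is positive, and
\[
1-r^2=\frac{(N-p)\{4mn-p(n+3m-p)\}}{(p-2m)^2(2n-p)}>0.
\]

In case (c), \eqref{id} gives $N-p>2m$, so $p<n$. Let $\mu'$ and $g$ be the values of $\mu_p$ and $g_p$ for the triple $(p,m,n-m)$. Then $\Lambda-1=\mu'$ and $1+\mu'g<0$. At $r=1$ the paired eigenvalues are $0$ and $\mu'$, so $\Phi_1(\Lambda,g)=p$ by \eqref{null}. By the second formula in \eqref{trig}, the inequality $2+\mu'g\ge0$ is equivalent to $p(n-p)(n-m)\ge m(2n-p)^2$. This simplifies to $p(n+3m-p)\ge4mn$, which holds. Hence $\Phi_r\le\Phi_1=p$.

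Finally put $k(\lambda)=(\sqrt{m\lambda}+\sqrt n)^2/(1+\lambda)$. In cases (b) and (c), the Cauchy-Schwarz inequality gives
\[
k(\Lambda)\le\frac{m\Lambda}{\Lambda-y}+\frac n{1+y}=\Phi_0(\Lambda,g)\le\Phi_1(\Lambda,g)=p.
\]
Equality throughout would force $\Lambda-y=1+y$ and $\Lambda=n/m$, hence $p=4mn/N$. That is excluded, so $k(\Lambda)<p=k(\mu_p)$. As $k$ decreases on $[m/n,\infty)$ and $\Lambda>1>m/n$, we get $\Lambda>\mu_p$.
\end{proof}

\section{Proof of Part (ii) of Theorem \ref{t1}}

\subsection{The upper bound}

Fix $\lambda>\Lambda_\infty$, and take $g$ from Lemma \ref{scalar} for the limiting triple. Then $\Phi_K(\Lambda_\infty,g)\le p+o(p)$ uniformly in $K$. As $\Lambda_\infty$ is raised to $\lambda$, no eigenvalue of $\hat T$ decreases, and their sum increases by $m(\lambda-\Lambda_\infty)$. The function $gt/(1+gt)$ has derivative at most $-c$ on both $[-1,0]$ and $[\Lambda_\infty-1,\lambda]$. Thus, for large $p$,
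\begin{equation}\label{slack}
\Phi_K(\lambda,g)\le(1-c)p\qquad\text{for all contractions }K.
\end{equation}

We claim that every unit vector $v=(v_1,v_2)\in\mathcal H^n\oplus\mathcal H^m$ satisfies
\begin{equation}\label{cone}
\langle v,T_\lambda^{-1}v\rangle>0\quad\Longrightarrow\quad|Z_fv|^2\ge c_1p.
\end{equation}
By continuity we may assume that its Gram matrix $W$ is nonsingular. Minimize $\tr W'^{-1}W$ over all $W'\succ0$ with the same trace and the same $n\times m$ off-diagonal block as $W$. This set is bounded and the function blows up at its boundary, so the minimum $\nu$ is attained. The first order conditions say that $W'^{-1}WW'^{-1}=h\Gamma_K$ for some $h>0$ and $\|K\|<1$.

Put $M=h\Gamma_K^{1/2}W'\Gamma_K^{1/2}$, so that $M^2=h\Gamma_K^{1/2}W\Gamma_K^{1/2}$. The constraints give $\tr\Gamma_KW=\tr\Gamma_KW'$. Hence
\[
\tr M=\tr M^2=\nu,\qquad\tr\hat T^{-1}M^2=h\langle v,T_\lambda^{-1}v\rangle>0.
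\]
Since $g<-1/(\lambda-1)$, the matrix $J=I+(g\hat T)^{-1}$ is positive definite. Therefore
\[
\nu^2\le\tr J^{-1}\cdot\tr JM^2\le\Phi_K(\lambda,g)\,\nu,
\]
and \eqref{slack} gives $\nu\le(1-c)p$.

The constraints also give $S:=\E ZWZ^T=\E ZW'Z^T$. Let $e\in\mathbb R^p$ be a unit vector. The vectors $X^Te$ and $Y^Te$ are standard Gaussian, so the triangle inequality in $L^2$ gives $e^TSe\ge(|v_2|-|v_1|)^2$. This is bounded below, because $|v_2|^2>\lambda|v_1|^2$ and $\lambda>1$. Lemma \ref{fock}, applied to $Z^T$, gives $|S^{-1/2}Z_fv|\ge\sqrt p-\sqrt\nu$. This proves \eqref{cone}.

By the Toeplitz-Hausdorff theorem, the pairs $(\langle v,T_\lambda^{-1}v\rangle,|Z_fv|^2/p)$ with $|v|=1$ form a convex set. It misses the quadrant $(0,\infty)\times(-\infty,c_1)$ and contains a point with positive first coordinate. Separating the two sets gives $\kappa\ge0$ with
\[
p^{-1}Z_f^*Z_f-\kappa T_\lambda^{-1}\succeq c_1.
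\]
Taking $v_1=0$ shows that $\kappa$ is bounded. By Lemma \ref{transfer}, $p^{-1}Z^TZ-\kappa T_\lambda^{-1}\succ0$ with probability tending to one. On this event every nonzero $(v_1,v_2)\in\ker Z$ has $|v_2|^2<\lambda|v_1|^2$.

If $\lambda_0>0$ is a root of \eqref{pencil} with eigenvector $e$, then $(-X^Te,\lambda_0Y^Te)$ is a nonzero vector of $\ker Z$ with $|v_2|^2=\lambda_0|v_1|^2$. Hence $\lambda_1<\lambda$.

\subsection{Attainment}

We quote the following from \cite[Sections 2 and 3]{FJ}. Part (i) follows from their Tracy-Widom theorem. Part (ii), which is needed in Section 7, consists of their square root estimate and averaged local law at a regular edge.

\begin{lem}[Fan and Johnstone]\label{fj}
Let $Z_0$ be a standard Gaussian $p\times N$ matrix with $N\asymp p$. Let $\hat T$ be deterministic and symmetric with bounded eigenvalues $t$, and put
\[
H=p^{-1}Z_0\hat TZ_0^T,\qquad z_0(g)=-\frac1g+\frac1p\sum_t\frac t{1+gt}.
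\]
Let $g_*$ be a bounded real critical point of $z_0$, with $|z_0''(g_*)|$ and all $|g_*+1/t|$ bounded below. Put $E_*=z_0(g_*)$.
\begin{itemize}
\item[(i)] $H$ has an eigenvalue $E_*+O_P(p^{-2/3})$.
\item[(ii)] Let $z$ be deterministic with $z-E_*\to0$ and $\operatorname{Im}z\ge p^{-3/4}$. The solution $\mathfrak s(z)\in\mathbb C^+$ of $z_0(\mathfrak s)=z$ equals $g_*+O(|z-E_*|^{1/2})$. For each $\varepsilon>0$, with probability tending to one, $|\av{(H-z)^{-1}}-\mathfrak s(z)|\le p^{\varepsilon-1}/\operatorname{Im}z$.
\end{itemize}
\end{lem}

In case (a) take $X,Y$ independent and use \eqref{tw}. In case (c) write $X=(Y,X_2)$. Then $\lambda YY^T-XX^T=(\lambda-1)YY^T-X_2X_2^T$, and \eqref{tw} applies to $(p,m,n-m)$.

Case (b) is open, so it holds for $(p,m,n)$ when $p$ is large. Under \eqref{ext}, $Z=Z_0\Gamma_K^{1/2}$ with all singular values of $K$ equal to $r$. Take $\lambda=\Lambda(p,m,n)$. Since $z_0=(\Phi_r/p-1)/g$, Lemmas \ref{scalar} and \ref{fj}(i) show that $H_\lambda$ has an eigenvalue $o_P(1)$. Also $ZZ^T\succeq cpI$ with probability tending to one, because $r$ and $p/N$ stay below one. Put $B=(ZZ^T)^{-1/2}XX^T(ZZ^T)^{-1/2}$. Then $\lambda I-(1+\lambda)B$ has an eigenvalue $o_P(1)$, so \eqref{pencil} has a root $\Lambda_\infty+o_P(1)$. The upper bound now gives $\lambda_1\to\Lambda_\infty$. The strict inequality in the theorem was proved in Lemma \ref{scalar}. \qed

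\section{Proof of Theorem \ref{t2}}

Put $\rho=\av R$. Since $|\rho|/2\le|r_p|\le|\rho|$, we have $\Delta_p\asymp p^{2/3}\rho^2$. The last assertion of the theorem thus follows from \eqref{main}. It suffices to prove \eqref{main} along an arbitrary sequence of matrices $R$, and we may pass to subsequences. If $|\rho|>p^{-1/9}$, then $K_0=\rho I$, and Theorem \ref{t1}(i) shows that both terms in \eqref{main} tend to one.

From now on $|\rho|\le p^{-1/9}$. Let $\tau=10^{-3}$, let $\varepsilon<\tau/3$ be a sufficiently small positive constant, and put
\[
\omega=\max\{p^{-1/3+\varepsilon},|\rho|^{3/2}\},\quad\psi=(p\omega)^{-1/2},\quad\bar\rho=|\rho|+p^{-1/2},\quad q=\lceil p^{3\varepsilon}\rceil.
\]
Then
\begin{equation}\label{scales}
p^{-1/2}\le\psi\le p^{-1/3},\qquad\bar\rho\psi\le2p^{-1/2-1/36}.
\end{equation}
Call a quantity \emph{negligible} if it is $O(q^{C}p^{-1-\tau})$ with an absolute exponent $C$. For small $\varepsilon$, a sum of $n$ such quantities tends to zero. By \eqref{scales}, each of
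\begin{equation}\label{negl}
\bar\rho^2\psi^2,\quad\bar\rho\psi p^{-1/2},\quad\bar\rho\psi^3,\quad\psi^2p^{-1/2},\quad\psi^4,\quad\psi/p
\end{equation}
is negligible, even after multiplication by $p^{5\tau}$.

Fix $s$. Put $\lambda=\mu_p+s\sigma_p$, $T=\diag(-1,\lambda)$, and $\Theta(\Gamma)=(T^{-1}+\Gamma)^{-1}$ for $2\times2$ matrices $\Gamma$. Let $w_1^0,\dots,w_n^0$ be $p\times2$ matrices with i.i.d.\ $N(0,1/p)$ entries, independent of each other and of $Z$. Set
\[
H^0=\sum_jw_j^0T(w_j^0)^T,\qquad A_0=H^0+\omega^2I.
\]

\subsection{Matching a dependent pair with an independent pair}

\begin{lem}\label{start}
There is a deterministic $g=g_p+O(\omega)$ such that, with probability tending to one,
\[
A_0\succeq\omega^2/2,\qquad\|A_0^{-1}\|_2\le Cp\psi,\qquad|\av{A_0^{-1}}-g|\le p^\varepsilon\psi.
\]
\end{lem}

\begin{proof}
The first claim follows from \eqref{tw} and \eqref{comp}. On $(0,1)$ we have $\partial_g^2\Phi_0<0$. By \eqref{null}, Lemma \ref{fj} therefore applies to $H^0$, with $E_*$ and $g_*-g_p$ both $O(p^{-2/3})$. Thus
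\[
\av{A_0^{-2}}\le5\omega^{-2}\operatorname{Im}\av{(A_0-\mathrm i\omega^2)^{-1}}\le C/\omega,
\]
which is the second claim. Put $\eta=\omega\psi$ and $g=\operatorname{Re}\mathfrak s(-\omega^2+\mathrm i\eta)$. Then $|\av{A_0^{-1}}-g|\le\eta\av{A_0^{-2}}+p^{\varepsilon/2}/(p\eta)\le p^\varepsilon\psi$.
\end{proof}

\begin{lem}\label{match}
There are numbers $r=O(|\rho|)$, $b=O(1)$, $\lambda'$, and a matrix $V=I+O(|\rho|)$, with the following properties. The matrix $R'=V^{1/2}RV^{1/2}$ satisfies $\av{R'}=r$ and $V=(1+br^2)I-brR'_s$, and
\begin{equation}\label{lp}
\lambda'=\lambda-\sigma_p\Delta_p+O(|\rho|^3+\rho^2\omega).
\end{equation}
Moreover, with $\kappa=(\lambda'/\lambda)^{1/2}$ and $w_j=p^{-1/2}V^{1/2}(x_j,\kappa y_j)$,
\begin{equation}\label{mt}
\E\,w_j\Theta_*w_j^T=\E\,w_j^0\Theta_*^0(w_j^0)^T,\qquad
\Theta_*=\Theta\Big(g\begin{pmatrix}1&\kappa r\\\kappa r&\kappa^2\end{pmatrix}\Big),\quad\Theta_*^0=\Theta(gI).
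\end{equation}
\end{lem}

\begin{proof}
For small $r$, define $\lambda'$ near $\lambda$ by $\phi(\lambda',g,r)=\phi(\lambda,g,0)$. By the implicit function theorem,
\[
\lambda'=\lambda-\frac{\lambda g\{2+(\lambda-1)g\}}{(1-g)^2}\,r^2+O(r^4).
\]
Put $b=2\lambda'g/(\lambda'-1-2\lambda'g)$. By \eqref{trig} with $\beta=\pi/4$, the fraction in the display is $\mu_p\sin2\alpha+O(\omega)$, and $b=1-p/n+O(\omega+r^2)$.

Now choose $r$ so that $\av{(R_s-r)(I+brR_s)^{-1}}=0$. The left side is $\rho-r(1+b\av{R_s^2})+O(r^2)$. The intermediate value theorem gives a solution with $|r|\le2|\rho|$, and then $r=r_p+O(\rho^2+|\rho|\omega)$. This proves \eqref{lp}.

Let $V$ be the multiple of $(I+brR_s)^{-1}$ with $\av V=1$. Then $\av{R'}=r$, and $V+brR'_s$ is scalar, hence equal to $(1+br^2)I$. By \eqref{block} at $\lambda'$,
\[
p\,\E\,w_j\Theta_*w_j^T=D^{-1}(\lambda'-1-2\lambda'g)(V+brR_s')=g^{-1}\phi(\lambda',g,r)I.
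\]
The corresponding value for $w_j^0$ is $g^{-1}\phi(\lambda,g,0)I$, which proves \eqref{mt}.
\end{proof}

Let $A_j$ be obtained from $A_0$ by replacing $w_1^0,\dots,w_j^0$ with $w_1,\dots,w_j$. In particular,
\[
A_n=V^{1/2}H_{\lambda'}V^{1/2}+\omega^2I.
\]

\subsection{The test function}

For $A\succ0$ put $G=A^{-1}$, $P=G^{1/2}R'G^{1/2}$, $\bar G=G/(p\psi)$ and $\bar P=p^{\tau-1/2}P$. Define
\begin{gather*}
S_0=\tr(\omega^2G)^q,\qquad S_1=\frac{\av G-g}{p^\varepsilon\psi},\qquad S_2=p^{1/2+\tau}(\av P-gr),\\
S_3=\|\bar G\|_2^2,\qquad S_4=\|\bar P\|_4^4,\qquad S_5=\|P\|_2^2/p.
\end{gather*}
Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $f\equiv1$. If $\omega=p^{-1/3+\varepsilon}$, we also allow $f=\chi$ and $f=1-\chi$. For a constant $L\ge1$ set
\[
\cF_j(A)=f(S_0)\,\chi(S_5/L)\prod_{a=1}^4\chi(S_a/L_j),\qquad L_j=Le^{6C_0Lj/p},
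\]
and set $\cF_j(A)=0$ unless $A\succ0$. The constant $C_0$ comes from Lemma \ref{drift} below and depends only on $d_1$. Other constants may depend on $L$ and $s$.

\begin{lem}\label{tight}
$S_1(A_0),\dots,S_5(A_0)$ are $O_P(1)$.
\end{lem}

\begin{proof}
Lemma \ref{start} covers $S_1$ and $S_3$. Condition on eigenvalues which satisfy that lemma. The eigenvector matrix $O$ may be taken Haar on $SO(p)$. By the Poincar\'e inequality on $SO(p)$, the variable $\tr R'G$, whose mean is $r\tr G$, has variance at most $C\|G\|_2^2/p$. Thus $\av P-gr=O_P(p^{-5/6}+p^\varepsilon|\rho|\psi)$, which covers $S_2$.

The same inequality gives $\E(O^TR'O)_{ik}^2\le r^2\delta_{ik}+C/p$. Hence
\[
\E\|P\|_2^2\le r^2\|G\|_2^2+C(\tr G)^2/p\le Cp,
\]
which covers $S_5$.

Split $G=G_1+G_2$, where $G_1$ carries the eigenvalues above $p^{2/5}$. Then $\|G_2^{1/2}R'G_2^{1/2}\|\le Cp^{2/5}$ and $\tr G_1\le p^{-2/5}\|G\|_2^2\le Cp^{14/15}$. Moreover,
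\[
\E\|P-G_2^{1/2}R'G_2^{1/2}\|_2^2\le r^2\|G\|_2^2+C\tr G_1\le Cp^{17/18}.
\]
So $\|P\|_4^4\le\|P\|^2\|P\|_2^2=O_P(p^{2-1/18})$, which covers $S_4$.
\end{proof}

\subsection{One replacement}

Let $A$ be a deterministic symmetric matrix, let $w$ be $w_j$ or $w_j^0$, and put $A_+=A+wTw^T$. If $A\succ0$, write $\hat w=G^{1/2}w$ and $Q(B)=\hat w^TB\hat w$. The Hanson-Wright inequality gives, outside an event of probability smaller than any power of $p$,
\begin{equation}\label{hw}
\|Q(B)-\E Q(B)\|\le p^{\tau-1}\|B\|\,\|G\|_2.
\end{equation}
With $\Theta=\Theta(Q(I))$, the Woodbury formula reads $A_+^{-1}=G^{1/2}(I-\hat w\Theta\hat w^T)G^{1/2}$.

Up to an additive constant, each $S_a$ is a factor $c_a\le1$ times the trace of a word in the letters $\omega^2G,\bar G,\bar P,\bar P^T$. Consequently
\begin{equation}\label{inc}
S_a(A_+)-S_a(A)=c_a\sum_{k\ge1}(-1)^k\sum\tr\{\Theta Q(B_1)\cdots\Theta Q(B_k)\}.
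\end{equation}
The inner sum runs over the ways of cutting the cyclic word into $k$ arcs $B_1,\dots,B_k$.

Call $A$ \emph{regular} if $A\succ0$ and $|S_a(A)|\le L'$ for $1\le a\le5$, where $L'$ is a sufficiently large constant depending on $L$.

\begin{lem}\label{reg}
If $A$ is not regular, then $\Pp(\cF_i(A_+)\ne0)\le p^{-10}$ for $0\le i\le n$.
\end{lem}

\begin{proof}
Let $u$ be a unit eigenvector for $\lambda_{\min}(A)$. Outside an event of probability $p^{-10}$, we have $|w^Tu|^2\le p^{-3/4}$ and, if $A\succ0$, the bound \eqref{hw} for $B=I,\bar P$. We show that $\cF_i(A_+)\ne0$ then forces $A$ to be regular.

The cutoff on $S_3$ gives $\lambda_{\min}(A_+)\ge c/(p\psi)\ge cp^{-2/3}$. Testing with $u$ gives $\lambda_{\min}(A)\ge c/(2p\psi)$. By interlacing, $|\tr A^{-k}-\tr A_+^{-k}|\le C(p\psi)^k$ for $k=1,2$. Hence $S_1(A)$ and $S_3(A)$ are bounded.

Both diagonal entries of $Q(I)$ are now $g+o(1)$. Thus $A_+\preceq CA$, so $G\preceq CA_+^{-1}$, and $S_4(A),S_5(A)$ are bounded. The diagonal entries of $T^{-1}+Q(I)$ have opposite signs and stay away from zero, so $\Theta$ is bounded. Finally $Q(\bar P)=O(p^\tau\psi)$, and \eqref{inc} bounds $S_2(A)$.
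\end{proof}

Let $A$ be regular for the rest of this subsection. Then
\begin{equation}\label{norms}
\|G\|_2\le Cp\psi,\qquad\|P\|_2\le Cp^{1/2},\qquad\|P\|\le\|P\|_4\le Cp^{1/2-\tau}.
\end{equation}
If $f\equiv1$ we discard $S_0$. Otherwise $\|\omega^2G\|_2^2\le Cq$. If in addition $S_0(A)>3$, apply \eqref{hw} and \eqref{inc} with the letter $G/\|G\|_q$. They show that $S_0(A_+)=(1+o(1))S_0(A)$ outside an event of negligible probability. The factor $f(S_0)$ is then the same constant for both choices of $w$, and again we discard $S_0$.

Let $\cB$ be the set of arcs of the words that remain. It has $O(q)$ elements, and
\[
\|B\|\le C,\qquad\|B\|_2\le Cp^\tau\qquad(B\in\cB).
\]
Let $Q$ be the collection of all $Q(B)$ with $B\in\cB\cup\{I\}$. Consider the convex set where $\|Q(I)-gI\|\le c$ and $\|Q(B)\|\le p^{-1/4}$ for $B\in\cB$. There $Q(I)_{11}<1$, so $A_+\succ0$, and \eqref{inc} expresses $\cF_j(A_+)$ as a function $\Psi_j(Q)$. The sum in \eqref{inc} is dominated by a geometric series of ratio $Cqp^{-1/4}$. We obtain three properties.
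\begin{itemize}
\item[(P1)] The derivatives of $\Psi_j$ up to order four are $O(q^C)$. Those of $\Psi_j-\Psi_{j-1}$ are $O(q^C/p)$.
\item[(P2)] $\Psi_j$ is unchanged when all off-diagonal entries of $Q$ change sign.
\item[(P3)] $\Psi_j$ does not depend on $Q(I)$ when $Q(B)=0$ for all $B\in\cB$.
\end{itemize}

Let $C_{ik}=p\,\E\hat w_{\cdot i}\hat w_{\cdot k}^T$ be the covariance blocks of the two columns of $\hat w$. For $w_j^0$ they are $\delta_{ik}G$. For $w_j$, Lemma \ref{match} and \eqref{norms} give
\begin{equation}\label{blocks}
C_{12}=\kappa P,\qquad C_{ii}=G+U_i,\qquad\|U_i\|_2\le C(|\rho|p^{1/2}+\rho^2p\psi)\le C\bar\rho p^{1/2}.
\end{equation}
Let $\bar Q$ and $\bar Q^0$ be the means of $Q$ under $w_j$ and $w_j^0$. The matrices in $\bar Q^0$ are diagonal. Put $\gamma(B)=2p^{-1}(|\tr BP|+|\tr BP^T|)$. For $B\in\cB$, both $\bar Q(B)$ and $\bar Q^0(B)$ are $O(p^\tau\psi)$. The entries of $\bar Q-\bar Q^0$ are bounded as follows:
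\begin{equation}\label{means}
\begin{array}{c|cc}
&\text{diagonal}&\text{off-diagonal}\\\hline
B\in\cB&O(\bar\rho p^{\tau-1/2})&\gamma(B)=O(p^{\tau-1/2})\\
B=I&O(\bar\rho^2)&O(\bar\rho)
\end{array}
\end{equation}
The last row uses the formula for $V$ and the bound on $S_2$.

\begin{lem}\label{fluct}
Up to a negligible error,
\[
\E\cF_j(A+w_jTw_j^T)-\E\cF_{j-1}\big(A+w_j^0T(w_j^0)^T\big)=\Psi_j(\bar Q)-\Psi_{j-1}(\bar Q^0).
\]
\end{lem}

\begin{proof}
Expand each function to third order about the corresponding mean. By \eqref{hw} and (P1), the remainders are $O(q^Cp^{4\tau}\psi^4)$. In the terms of order two and three we may replace $\Psi_{j-1}$ by $\Psi_j$ at negligible cost.

By Wick's formula, a joint cumulant of order $k\in\{2,3\}$ of entries of $Q$ is a bounded sum of terms
\[
p^{-k}\tr(B_1C_1\cdots B_kC_k).
\]
Here each $B_i$ is the matrix of one of the entries, possibly transposed, and each $C_i$ is a covariance block. The number of off-diagonal blocks has the same parity as the number of off-diagonal entries.

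Third cumulants are $O(\psi^3)$. By \eqref{blocks}, they differ between the two laws by $O(\psi^2p^{-1/2})$. Their coefficients differ by $O(q^Cp^\tau\bar\rho)$. The third order terms therefore agree up to a negligible error.

For second cumulants, substitute \eqref{blocks}. There are four kinds of terms.
\begin{enumerate}
\item Terms with two factors $G$ are $O(\psi^2)$ and occur under both laws. Their coefficients are even in the off-diagonal entries. By (P2) and \eqref{means}, the coefficients differ by $O(q^Cp^{2\tau}\bar\rho^2)$.
\item Terms containing some $U_i$ are $O(\bar\rho\psi p^{-1/2})$.
\item Terms with one $G$ and one $P$ are $O(\psi p^{-1/2})$. Their coefficients are odd, hence $O(q^Cp^\tau\bar\rho)$.
\item A term with two factors $P$ and with $B_1\in\cB$ is at most $Cp^{-2}\|B_1\|_2\|P\|_4^2\le Cp^{-1-\tau}$, and likewise if $B_2\in\cB$. If $B_1=B_2=I$, the term is $O(1/p)$ and its coefficient is $O(q^Cp^\tau\psi)$ by (P3).
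\end{enumerate}
By \eqref{negl}, all these contributions are negligible.
\end{proof}

Let $\delta_a$ and $\delta_a^0$ be the right side of \eqref{inc} evaluated at $\bar Q$ and $\bar Q^0$. Both are $o(1)$.

\begin{lem}\label{drift}
There is $C_0$, depending only on $d_1$, such that up to negligible errors
\[
\delta_0=\delta_0^0,\qquad|\delta_a-\delta_a^0|\le C_0S_5|S_a|/p\quad(1\le a\le4),\qquad\delta_5\le\delta_5^0.
\]
The first relation is omitted when $S_0$ has been discarded.
\end{lem}

\begin{proof}
Put $\bar\Theta=\Theta(\bar Q(I))$ and $\bar\Theta^0=\Theta(\bar Q^0(I))$. The diagonal entries of $\Theta(\Gamma)$ are even in $\Gamma_{12}$, and the off-diagonal entry is odd. So $\bar\Theta-\bar\Theta^0$ obeys the last row of \eqref{means}. We compare the terms of \eqref{inc} according to $k$.

For $k\ge3$, replace one factor at a time. The total difference is $O(q^Cp^{3\tau}(\bar\rho\psi^3+\psi^2p^{-1/2}))$, which is negligible.

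For $k=2$, split each of the four factors into its diagonal and off-diagonal parts. Only products with an even number of off-diagonal parts have nonzero trace. By \eqref{means} and \eqref{negl}, the difference of the all-diagonal products is negligible. So is every product containing an off-diagonal part of $\bar\Theta$. What remains is
\begin{equation}\label{k2}
\bar\Theta_{11}\bar\Theta_{22}\{\bar Q(B_1)_{12}\bar Q(B_2)_{21}+\bar Q(B_1)_{21}\bar Q(B_2)_{12}\}.
\end{equation}
Its absolute value is at most $C_1\gamma(B_1)\gamma(B_2)$, where $C_1$ depends only on $d_1$.

For $k=1$, put $e_1=\av G-g=O(p^\varepsilon\psi)$ and $e_2=\av P-gr=p^{-1/2-\tau}S_2$. Then $\bar Q^0(I)=(g+e_1)I$, while
\[
\bar Q(I)_{11}=\kappa^{-2}\bar Q(I)_{22}=g+e_1+br^2e_1-bre_2,\qquad\bar Q(I)_{12}=\kappa(gr+e_2).
\]
Write $\bar\Theta-\Theta_*=(\bar\Theta^0-\Theta_*^0)+\mathcal E$. By the parity of $\Theta(\cdot)$ and $\kappa=1+O(\rho^2)$, the diagonal of $\mathcal E$ is $O(\rho^2|e_1|+\bar\rho|e_2|)$. Its off-diagonal entry is at most $C_1(|e_2|+|\rho e_1|)$.

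The identity \eqref{mt} gives $\tr\Theta_*\bar Q(B)=\tr\Theta_*^0\bar Q^0(B)$. Hence
\[
\tr\bar\Theta\bar Q(B)-\tr\bar\Theta^0\bar Q^0(B)=\tr(\bar\Theta^0-\Theta^0_*)(\bar Q(B)-\bar Q^0(B))+\tr\mathcal E\bar Q(B).
\]
The matrix $\bar\Theta^0-\Theta_*^0$ is diagonal and $O(|e_1|)$. By \eqref{means}, up to a negligible error the last display is at most
\begin{equation}\label{k1}
2C_1p^{-1/2-\tau}|S_2|\,\gamma(B)
\end{equation}
in absolute value.

It remains to evaluate \eqref{k2} and \eqref{k1}. We use H\"older's inequality in the form
\[
\gamma(B)\le4p^{-1}\min\{\|B\|_2\|P\|_2,\ \|B\|_{4/3}\|P\|_4\}.
\]
For $a\ne2$ the whole word has $\|B\|_2\le Cq$, so \eqref{k1} is negligible. For $a=2$ we have $\gamma(\bar P)\le4p^{\tau-1/2}S_5$, which gives the stated bound. Terms \eqref{k2} occur only for $a=0,3,4,5$.
\begin{itemize}
\item For $a=0$, one arc has length at least two, hence trace norm at most $Cq$. So $\gamma(B_1)\gamma(B_2)\le Cq^2p^{-1-\tau}$.
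\item For $a=3$, $\gamma(\bar G)^2\le16S_3S_5/p$.
\item For $a=4$, the arcs have lengths $(1,3)$ or $(2,2)$. In both cases $\gamma(B_1)\gamma(B_2)\le16S_4S_5/p$.
\item For $a=5$, the arcs are $\bar P$ and $\bar P^T$. Then \eqref{k2} equals $\bar\Theta_{11}\bar\Theta_{22}\{\bar Q(\bar P)_{12}^2+\bar Q(\bar P)_{21}^2\}$. This is nonpositive because $\bar\Theta_{11}<0<\bar\Theta_{22}$.\qedhere
\end{itemize}
\end{proof}

\subsection{Universality}

We claim that $\Psi_j(\bar Q)\ge\Psi_{j-1}(\bar Q^0)$ for regular $A$, up to a negligible error. We may assume $S_5\le3L$, since otherwise the right side vanishes. We compare the two sides factor by factor. Lemma \ref{drift} handles the factors for $S_0$ and $S_5$ directly. Let $1\le a\le4$. If $|S_a|\le1/2$, both factors equal one. Otherwise $|S_a|\le2|S_a+\delta_a^0|$, so up to a negligible error
\[
\frac{|S_a+\delta_a|}{L_j}\le\Big(1+\frac{6C_0L}p\Big)\frac{|S_a+\delta_a^0|}{L_j}\le\frac{|S_a+\delta_a^0|}{L_{j-1}}.
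\]
The monotonicity of $\chi$ proves the claim.

Condition on $A=A_j-w_jTw_j^T$, which is independent of $w_j$ and $w_j^0$. Apply Lemmas \ref{reg} and \ref{fluct} and sum over $j$. This gives
\begin{equation}\label{final}
\E\cF_n(A_n)\ge\E\cF_0(A_0)-o(1).
\end{equation}
By Lemmas \ref{start} and \ref{tight}, the cutoffs on $S_1,\dots,S_5$ on the right can be removed by letting $L\to\infty$ after $p\to\infty$.

Suppose $p^{-1/4}<|\rho|\le p^{-1/9}$. Taking $f\equiv1$ gives $\Pp(A_n\succ0)\to1$. Since $\omega^2=o(\rho^2)$, we obtain from \eqref{comp} and \eqref{lp} that
\[
\lambda_1\le\lambda'+C\omega^2\le\mu_p-c\rho^2
\]
with probability tending to one. Both terms in \eqref{main} then tend to one.

Suppose finally that $|\rho|\le p^{-1/4}$. Then $\omega=p^{-1/3+\varepsilon}$ and $\lambda'=\mu_p+(s-\Delta_p+o(1))\sigma_p$. Fix $t>0$, and consider any $A=H+\omega^2I\succ0$. If $\lambda_{\min}(H)\ge tp^{-2/3}$, then $S_0\le p(1+tp^{-2\varepsilon})^{-q}\to0$. If $\lambda_{\min}(H)\le-tp^{-2/3}$, then $S_0\ge(1-tp^{-2\varepsilon})^{-q}\to\infty$.

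Use \eqref{final} with $f=\chi$ and with $f=1-\chi$. Apply \eqref{comp} to both models and \eqref{tw} to the independent one. For $\zeta_p=(\lambda_1-\mu_p)/\sigma_p+\Delta_p$ this yields
\[
\liminf\Pp(\zeta_p\le s+Ct)\ge F_1(s-Ct),\qquad\liminf\Pp(\zeta_p\ge s-Ct)\ge1-F_1(s+Ct),
\]
where $C$ depends only on $d_1$. As $s$ and $t$ are arbitrary, $\zeta_p\Rightarrow F_1$. The distribution functions converge uniformly because $F_1$ is continuous. Evaluating them at $s+\Delta_p$ gives \eqref{main}. \qed

\end{document}
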